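\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{corollary}[theor]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A General Reduction of Cure Regression\\ to Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture cure model the response of main interest is binary, cured or susceptible, but right censoring hides it. We construct a randomized procedure that selects some of the subjects and gives each of them a $0/1$ label. The joint law of all the labels is asymptotically indistinguishable, in total variation, from that of independent draws from the true cure regression. Methods for binary regression can therefore be run on the labels and keep their guarantees. The labelled fraction comes arbitrarily close to an explicit upper bound. At that bound no information is lost, since the labels can in turn reproduce the censored sample along least favourable submodels. No cure threshold is required, so it may be that no subject is ever known to be cured.

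The results hold under general conditions on preliminary estimators. When censoring does not depend on the covariates, we verify these conditions without any model or smoothness assumption for the lifetimes of the susceptible subjects, and we determine exactly when the reduction is possible. If the cure probability has smoothness $s$ in $d$ covariates, and the tail of the susceptible lifetimes is bounded by the $\kappa$-th power of the censoring tail, the necessary and sufficient condition is $d/(2s)+1/\kappa<1$.
\end{abstract}

\noindent{\bf Key Words:} Asymptotic equivalence; binary regression; mixture cure model; semiparametric efficiency; sufficient follow-up; Wick product.

\section{Introduction}

Cure models describe censored lifetimes in a population where some subjects never experience the event. The main object is the probability of cure as a function of covariates. The law of the lifetime of the susceptible subjects, called the latency, is often a nuisance. It has been modelled parametrically (Boag 1949, Farewell 1982), through proportional hazards (Sy \& Taylor 2000, Lu 2008) and by smoothing (Xu \& Peng 2014, L\'opez-Cheda \emph{et al.}\ 2017).

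Patilea \& Van Keilegom (2020) viewed the problem as a binary regression with missing labels and looked for a general tool that leaves the latency unspecified. They proposed a likelihood based on inversion formulae. With the same aim, Burke \& Patilea (2021) put inverse probability weighted responses into the Bernoulli likelihood, and Musta \emph{et al.}\ (2022) used presmoothed responses. None of these substitutes is a Bernoulli sample. Each estimator thus needs its own asymptotic theory, and standard errors are obtained by the bootstrap. The theory in these papers concerns parametric cure probabilities. It uses a cure threshold, that is, a time after which no event occurs and which a positive fraction of the subjects reach.

Here we ask whether the censored data can be turned into an actual binary regression sample, once and for all, and at what price. Let $\phi(x)$ be the probability of being susceptible. We construct labels whose joint law approaches that of independent Bernoulli$(\phi(X_i))$ variables in total variation. A subject with covariate $x$ is labelled with probability close to
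$$
\rho(x)=\phi(x)\{1-\phi(x)\}/\sigma^2(x),
$$
where $\sigma^2(x)$ is the asymptotic variance of the Kaplan--Meier plateau at $x$. No procedure can label a larger fraction of the sample, and at this rate the two problems are locally equivalent in the sense of Le Cam (1964). Both statements hold up to an arbitrarily small proportional change in the sample size. The construction needs no cure threshold. Under independent censoring it works precisely when
\begin{equation}\label{star}
\frac{d}{2s}+\frac1\kappa<1,
\end{equation}
where $s$ is the smoothness of $\phi$, $d$ is the number of covariates on which it depends, and $\kappa$ measures the length of the follow-up. The latency can depend on these and any other covariates in a merely measurable way.

Asymptotic equivalence is known for Gaussian regression (Brown \& Low 1996, Rei\ss\ 2008, Jirak \emph{et al.}\ 2026), density estimation (Nussbaum 1996) and generalized linear models (Grama \& Nussbaum 1998). We take from that literature the localization around a pilot estimator. In those models the unknown function determines the law of the response. Here an infinite-dimensional nuisance, which cannot be estimated at any prescribed rate, must disappear from the law of the output. We achieve this with a signed kernel that is affine in each observation, so that its expectation depends on means only. Keeping the positive part of a signed kernel is a device used by Lou \emph{et al.}\ (2024) for location models. The goal of producing coins with a prescribed unknown bias is that of the Bernoulli factories of Keane \& O'Brien (1994).

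Section \ref{s2} presents the model and the conversion result on which everything rests. Section \ref{s3} describes the procedure. Section \ref{s4} gives its validity and optimality, verifies the assumptions for product-limit estimators, and shows that (\ref{star}) is necessary. The results are asymptotic, and we make no claim about small samples. Proofs are in the Appendix.

\section{The model}\label{s2}

\subsection{Mixture cure models with unspecified latency}

Let $T\in[0,\infty]$ be the lifetime and $B=\one\{T<\infty\}$ the indicator of being susceptible. The covariate $X$ takes values in a standard Borel space $\mathcal X$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$, $\delta=\one\{T\le C\}$ and $C\geq 0$ is a finite censoring time. Write
\begin{align*}
\phi(x)&=\PP(T<\infty\mid X=x), & S(t\mid x)&=\PP(T>t\mid X=x),\\
q(t\mid x)&=\PP(T<\infty\mid T>t,X=x), & G(t\mid x)&=\PP(C>t\mid X=x).
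\end{align*}
Thus $S(1-q)=1-\phi$. Let $\mathcal H^s(L)$ be the H\"older ball on $[0,1]^d$: all derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

Fix $c_0\in(0,1/4]$ and $L\ge1$. For $s,\kappa\in(0,\infty)$, the model $\mathcal P(s,\kappa)$ consists of the laws satisfying the following conditions.
\begin{itemize}
\item[(M1)] $T$ and $C$ are independent given $X$, and the conditional law of $C$ has no atoms.
\item[(M2)] $\phi(X)=\varphi(Z)$, where $Z\in[0,1]^d$ is a known function of $X$ whose density lies between $c_0$ and $1/c_0$. Moreover $\varphi\in\mathcal H^s(L)$ and $c_0\le\varphi\le1-c_0$.
\item[(M3)] $\PP(t<T<\infty\mid X=x)\le L\,G(t\mid x)^\kappa$ for all $t$ and $x$.
\end{itemize}
One may take $X=Z$, or include in $X$ further covariates that act on the latency and the censoring. Condition (M3) is a quantitative form of sufficient follow-up. With a cure threshold $\tau$ such that $\inf_xG(\tau\mid x)>0$, it holds for every $\kappa$ and a suitable $L$. With exponential latency and censoring, it holds when the ratio of the two rates is at least $\kappa$.

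\subsection{Labelling procedures and some preliminaries}

A \emph{labelling procedure} is a randomized function of the sample that returns selection indicators $R_i\in\{0,1\}$ and labels $B_i^*\in\{0,1\}$, $i\le n$. Given $(X_i,R_i)_{i\le n}$, let $B_i^\circ$ be independent Bernoulli$(\phi(X_i))$ variables, which we call \emph{ideal labels}. The error of the procedure is
$$
\Delta_n=d_{TV}\Big(\mathcal L\{(X_i,R_i,R_iB_i^*)_{i\le n}\},\ \mathcal L\{(X_i,R_i,R_iB_i^\circ)_{i\le n}\}\Big).
$$
The label $B_i^*$ is not a prediction of the status of subject $i$. Its role is to have the right distribution. For any analysis of the labelled data, every rejection probability, coverage probability and risk under a $[0,1]$-valued loss is within $\Delta_n$ of its value under ideal labels.

For $\kappa>1$ define
\begin{equation}\label{rho}
\rho(x)=\frac{\phi(x)}{\phi(x)+\int q(t\mid x)\,d\{1/G(t\mid x)\}},\qquad \sigma^2(x)=\frac{\phi(x)\{1-\phi(x)\}}{\rho(x)}.
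\end{equation}
Integrals involving $1/G$ are over $\{G>0\}$. Since $q\le LG^\kappa/c_0$, we have
$$
\rho_0:=[1+L/\{c_0^2(\kappa-1)\}]^{-1}\le\rho\le1 .
$$
As an example, let $\phi=1/2$, with exponential latency of rate $2$ and exponential censoring of rate $1$. No observation ever proves that a subject is cured. Nevertheless $\rho=1/(1+\pi/2)\approx0.39$.

We shall use the doubly robust transformation of Robins \& Rotnitzky (1992) and Rubin \& van der Laan (2007). Let $\wh q(t\mid x)\in[0,1]$ be a working version of $q$. Let $w(t\mid x)$ be a working version of $1/G$ that is bounded, nondecreasing and right-continuous in $t$, with $w(0-\mid x)=1$. Put
\begin{equation}\label{U}
U=\{\delta+(1-\delta)\wh q(Y\mid X)\}\,w(Y-\mid X)-\int_{[0,Y)}\wh q(t\mid X)\,w(dt\mid X).
\end{equation}
Then $|U|\le w(Y-\mid X)$. With $\Omega(t)=w(t\mid X)\one\{C>t\}$, inspection of the cases $\delta=1$ and $\delta=0$ gives $U=B+\int_{[0,T)}(B-\wh q)\,d\Omega$. By (M1),
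\begin{equation}\label{bias}
b(x):=\E(U\mid X=x)-\phi(x)=\int S\,(q-\wh q)\,d(wG).
\end{equation}
Let $U^0$ denote (\ref{U}) with $\wh q=q$ and $w=1/G$. In this case $\Omega$ is a martingale given $(T,X)$, with second moment $1/G$. Hence $\E(U^0\mid X)=\phi(X)$ and
$$
\mathrm{Var}(U^0\mid X)=\phi(1-\phi)+\int Sq(1-q)\,d(1/G)=\sigma^2(X).
$$
If $\Lambda(\cdot\mid x)$ is the cumulative hazard of $T$, then $-dq=(1-\phi)\,d\Lambda/S$. Fubini's theorem turns (\ref{rho}) into the Kaplan--Meier variance (see Gill 1983),
\begin{equation}\label{KM}
\sigma^2=(1-\phi)^2\int\frac{d\Lambda}{SG}.
\end{equation}

\subsection{The key tool: converting means into samples}\label{s23}

Let $\gamma$ be the standard normal density on $\R^k$, and let $\xi$ have density $\gamma$. For vectors $u_1,\dots,u_N\in\R^k$ define the real polynomial
$$
W_u(y)=\E\prod_{i=1}^N\{1+u_i^\top(y+\ii\xi)\},\qquad y\in\R^k .
$$
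This is a Wick product (see Janson 1997). If $\xi'$ is an independent copy of $\xi$, the law of $\xi'+\ii\xi$ is invariant under multiplication by complex numbers of modulus one. Its homogeneous polynomials of positive degree therefore have mean zero, and
\begin{equation}\label{wick}
\int W_u(y)\gamma(y-\theta)\,dy=\prod_{i=1}^N(1+u_i^\top\theta),\qquad\theta\in\R^k .
\end{equation}

Let $\mu=\bigotimes_j\mu_j$ be a finite product of probability measures. Let $\psi_j$ be bounded $\R^k$-valued functions with $\int\psi_j\,d\mu_j=0$, and write $\psi(o)=(\psi_j(o_j))_j$. The \emph{conversion kernel} takes $u$ as input and makes two draws:
\begin{itemize}
\item[(i)] draw $y$ from the density proportional to $\{W_u(y)\}_+\,\gamma(y)$;
\item[(ii)] draw $o$ from the law proportional to $\{W_{\psi(o)}(y)\}_+\,\mu(do)$.
\end{itemize}
Without the positive parts both measures have total mass one, so the draws are well defined.

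Call independent random vectors $u_i$ \emph{$(\eps,\alpha)$-admissible} if
$$
|u_i|\le\alpha,\qquad\sum_i\E u_iu_i^\top\preceq(1-\eps)I,\qquad\sum_i|\E u_i|\le1 .
$$
Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{proposition}\label{conv}
Let $\eps,\alpha\in(0,1)$. Suppose that $(u_i)$ is $(\eps,\alpha)$-admissible, and that so is $(\psi_j(o_j))$ under $\mu$. Put $\theta=\sum_i\E u_i$. Then the output of the conversion kernel satisfies
$$
d_H^2\Big(\mathcal L(o),\ \bigotimes_j(1+\theta^\top\psi_j)\mu_j\Big)\le K\Big(\sum_i|\E u_i|^2\Big)^2+K\exp(-c\,\alpha^{-2/3}),
$$
where $K,c>0$ depend only on $k$ and $\eps$.
\end{proposition}

The kernel does not use the laws of the $u_i$. A central limit theorem would leave errors involving their variances and higher moments. Here these quantities affect only the exponentially small term, which allows us to apply the result in polynomially many cells at once.

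\subsection{Relation to earlier approaches}

Consider a candidate $\phi_\beta\ge\phi$. Solving the inversion formulae of Patilea \& Van Keilegom, equations (2.11)--(2.12) of their arXiv version, gives the latency survival function $(S-1+\phi_\beta)/\phi_\beta$. Every such candidate reproduces the law of the observations, and only the mass left at infinity tells the candidates apart. A condition on the tail is therefore essential. Their asymptotic theory assumes an atom of the latency at the cure threshold, while ours uses (M3).

The choice $\wh q=0$ in (\ref{U}) gives, up to interchanging the two outcomes, the synthetic response of Burke \& Patilea (2021). Such responses have approximately the right mean, but their law depends on the latency. Proposition \ref{conv} removes this dependence.

\section{The labelling procedure}\label{s3}

Assume (\ref{star}). Fix $\eps\in(0,1/4)$ and exponents
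$$
1/\kappa<a_1<a_2<1-d/(2s),
$$
and set $M=n^{a_1/2}$. We use two dyadic partitions of $[0,1]^d$. The \emph{small cubes} have side $h$, with $\nu:=nh^d\asymp n^{a_2}$. The \emph{large cubes} have side $\bar h\asymp n^{-1/(2s+d)}$. On a cube, let $p(z)\in\R^k$ be the vector of monomials of degree less than $s$, in coordinates rescaled to $[0,1]^d$. A subscript $i$ denotes evaluation at subject $i$.

Split the subjects into $I_1$ and $I_2$, each of size $\lfloor\eps n\rfloor$, and the remainder $I_3$.

\medskip\noindent\emph{Step 1.} From $I_1$ compute $w$, $\wh q$ and an estimator $\wh\rho$ of $\rho$ with values in $[\rho_0,1]$. Form $U_i$ by (\ref{U}) for the other subjects.

\medskip\noindent\emph{Step 2.} On each large cube, let $\wt\phi$ be the least squares fit of $U_i$ on $p_i$, using $I_2$.

\medskip\noindent\emph{Step 3.} On each small cube $Q$, let $\wh J$ and $\wh V$ be the averages of $\wh\rho_ip_ip_i^\top$ and $\wh\rho_i^{\,2}(U_i-\wt\phi_i)^2p_ip_i^\top$ over the subjects of $I_2$ in $Q$. Let $\wt v$ be the value of $\wt\phi(1-\wt\phi)$ at the centre of $Q$. Put
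$$
\lambda_Q=\max\{\lambda\in[0,1]:\lambda\wh V\preceq\wt v\wh J\},\qquad
\wh r(X)=(1-\eps)\lambda_Q\,\wh\rho(X)\quad\text{for }Z\in Q .
$$
Draw independent $R_i\sim$ Bernoulli$(\wh r(X_i))$ for $i\in I_3$, and set $R_i=0$ otherwise.

\medskip\noindent\emph{Step 4.} On each small cube put $\tau_Q=(1-\eps/2)\lambda_Q/\wt v$ and
$$
\Gamma=\Big(\tau_Q\sum_i\wh\rho_ip_ip_i^\top\Big)^{1/2},\qquad
u_i=\tau_Q\,\wh\rho_i(U_i-\wt\phi_i)\,\Gamma^{-1}p_i ,
$$
where $i$ ranges over the subjects of $I_3$ in $Q$. For the selected subjects $j$ in $Q$ put
$$
\mu_j=\text{Bernoulli}(\wt\phi_j),\qquad
\psi_j(o_j)=\frac{o_j-\wt\phi_j}{\wt\phi_j(1-\wt\phi_j)}\,\Gamma^{-1}p_j .
$$
Apply the conversion kernel, independently across cubes, and set $B_j^*=o_j$.

\medskip
If one of these quantities is undefined, no subject is selected.

The choice of exponents explains (\ref{star}). A late event can stand for about $n^{1/(2\kappa)}$ susceptible subjects. Its weight has to be small relative to the binomial noise $\sqrt\nu$ of its cube. On the other hand, $\varphi$ is polynomial up to $o(n^{-1/2})$ only on cubes with $\nu\ll n^{1-d/(2s)}$.

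\section{Asymptotic results}\label{s4}

\subsection{Validity of the labels}

The law of the data may be any sequence $P_n\in\mathcal P(s,\kappa)$, and we omit the index $n$ from $\phi$, $\rho$ and similar quantities. Let $\E_1$ denote expectation over a new observation, given the subsample $I_1$. The estimators of Step 1 are required to satisfy the following conditions.
\begin{itemize}
\item[(A1)] For some constant $K_0$, with probability tending to one, $|U|\le K_0M$ and $\E_1(U^2\mid X)\le K_0$ almost surely.
\item[(A2)] $n\,\E_1b(X)^2=o_\PP(1)$.
\item[(A3)] $\E_1(U-U^0)^2+\E_1|\wh\rho(X)-\rho(X)|=o_\PP(1)$.
\end{itemize}
By (\ref{bias}), (A2) concerns a product of two errors. Condition (A3) asks only for consistency.

\begin{theor}\label{main}
Assume (\ref{star}), (A1) and (A2). Then the procedure of Section \ref{s3} satisfies
$$
\Delta_n\to0,
$$
and $\wh r$ is bounded away from zero with probability tending to one. If (A3) also holds, then
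$$
\int|\wh r-(1-\eps)\rho|\,dP_X=o_\PP(1),\qquad
\frac1n\sum_{i=1}^nR_i=(1-\eps)(1-2\eps)\,\E\rho(X)+o_\PP(1).
$$
\end{theor}

Given $I_1\cup I_2$, the ideal data on $I_3$ form an ordinary i.i.d.\ binary regression sample with responses missing at random. The same labels can thus be passed to a parametric, semiparametric or nonparametric analysis, including one that selects its model from the labels. For instance, a permutation test of the hypothesis that $\phi$ is constant exceeds its nominal level by at most $\Delta_n$. This holds for every test statistic, however the latency depends on $X$. For the most common model we obtain the following.

\begin{corollary}\label{logit}
Let $P$ be fixed, with $\kappa>1$ and with $\phi=\phi_{\beta_0}$ logistic in $(1,Z)$. Take $s$ large enough for (\ref{star}) and assume (A1)--(A3). The ordinary logistic maximum likelihood estimator computed from the labels satisfies
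$$
\sqrt n(\wh\beta-\beta_0)\Rightarrow\mathcal N\Big(0,\frac{\mathcal I^{-1}}{(1-\eps)(1-2\eps)}\Big),\qquad
\mathcal I=\E\,\frac{\nabla_\beta\phi_{\beta_0}(X)\,\nabla_\beta\phi_{\beta_0}(X)^\top}{\sigma^2(X)} .
$$
The usual standard errors and the Wald and likelihood ratio tests are asymptotically valid.
\end{corollary}

The submodels constructed for the next theorem show that $\mathcal I^{-1}$ is the semiparametric efficiency bound.

\subsection{Optimality of the labelling rate}

Fix $P\in\mathcal P(s,\kappa)$ and let $\mathcal G_n=\{g\in\mathcal H^s(L):\|g\|_\infty\le n^{-1/4}\}$. Under (\ref{star}) this radius is of larger order than the error with which $\varphi$ can be estimated. Let $\mathcal B_m$ be the experiment, indexed by $g\in\mathcal G_n$, of observing $m$ copies of $(X,R,RB^\circ)$. Given $X$, the variables $R$ and $B^\circ$ are independent Bernoulli with parameters $\rho(X)$ and $\phi(X)+g(Z)$.

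We say that one sequence of experiments \emph{reproduces} another if there are Markov kernels, not depending on $g$, that map the laws of the first to those of the second with total variation error tending to zero uniformly over $\mathcal G_n$.

\begin{theor}\label{converse}
Assume (\ref{star}), let $\eps>0$ and put $n'=\lceil(1+\eps)n\rceil$. For large $n$ there are laws $P_g$, $g\in\mathcal G_n$, with $P_0=P$, that satisfy (M1)--(M3) with constants $c_0/2$ and $2L$ and have susceptible probability $\phi(X)+g(Z)$, such that the following holds.
\begin{itemize}
\item[(i)] If $\mathcal E_m$ is the experiment of $m$ censored observations from $P_g$, then $\mathcal B_{n'}$ reproduces $\mathcal E_n$, and $\mathcal E_{n'}$ reproduces $\mathcal B_n$.
\item[(ii)] If a labelling procedure has $\Delta_n\to0$ uniformly over the $P_g$, and $n^{-1}\sum_iR_i\to\bar r$ in $P$-probability, then $\bar r\le(1+\eps)\E\rho(X)$.
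\end{itemize}
\end{theor}

Theorem \ref{main} carries procedures from binary regression to cure regression. Theorem \ref{converse} does the same for local minimax lower bounds, for every bounded loss and at the same labelling rate.

\subsection{Checking the assumptions for product-limit estimators}\label{s43}

Consider first covariate-dependent censoring with a known cure threshold $\tau$ and $\inf_xG(\tau\mid x)>0$. Take $\wh q=0$ on $[\tau,\infty)$, $w(t\mid x)=1/\wh G(t\wedge\tau\mid x)$ and any consistent $\wh\rho$. Measure the error of $\wh G$ in supremum norm on $[0,\tau]$ and that of $\wh q$ in variation norm, both uniformly in $x$. Integration by parts in (\ref{U}) and (\ref{bias}) shows that (A1)--(A3) hold if both errors tend to zero and their product is $o_\PP(n^{-1/2})$.

We now show that nothing beyond the model is needed when $C$ is independent of $X$. Split $I_1$ into three parts of size $n_1=\lfloor|I_1|/3\rfloor$. In the third part, let $\bar Y(t)$ be the number of subjects with $Y_i\ge t$, let $N_C(t)$ count the censored observations up to time $t$, and put
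\begin{equation}\label{w}
\iota(t)=\one\{\bar Y(t)\ge n_1/M\},\qquad
w(t)=\prod_{v\le t}\Big\{1+\frac{\iota(v)\,\Delta N_C(v)}{\bar Y(v)}\Big\}.
\end{equation}
This is a variant of the reciprocal Kaplan--Meier estimator of $G$. Define $\bar Y'$, $\iota'$ and $w'$ in the same way from the first part.

Take nested finite partitions of $\mathcal X$ that generate its $\sigma$-field, the $n$-th having $o(n)$ elements. Consider the subjects of the second part that lie in the same element as $x$. Let $\wh A(t\mid x)$ be their average of $\delta_i\one\{Y_i>t\}w'(Y_i-)$. Let $\bar\phi(x)$ be their average of $\delta_iw'(Y_i-)$, clipped to $[c_0,1-c_0]$. Empty averages are zero. Set
\begin{equation}\label{qhat}
\wh q=\min\Big\{\frac{\wh A}{\wh A+1-\bar\phi},\ \frac{L\,\iota'}{c_0^{1+\kappa}}\Big(\frac{\bar Y'}{n_1}\Big)^{\kappa}\Big\},\qquad
\wh\rho=\max\Big\{\rho_0,\ \frac{\bar\phi}{\bar\phi+\int\wh q\,dw}\Big\}.
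\end{equation}

For laws in $\mathcal P(s,\kappa)$, write $P_n\to P$ if the law of $(X,C)$ is the same under $P_n$ and $P$, and the law of $(X,T)$ converges in total variation. Constant sequences are included.

\begin{theor}\label{indep}
Assume (\ref{star}), and let $C$ be independent of $X$ under $P\in\mathcal P(s,\kappa)$. Then the estimators (\ref{w})--(\ref{qhat}) satisfy (A1)--(A3) along every sequence $P_n\to P$. All conclusions of Theorem \ref{main} therefore hold.
\end{theor}

\subsection{Necessity of the smoothness and follow-up condition}

When (\ref{star}) fails, even at equality, no positive labelling rate can be guaranteed.

\begin{theor}\label{lower}
Suppose that $d/(2s)+1/\kappa\ge1$, and let $X=Z$. There is a law $P\in\mathcal P(s,\kappa)$, with $C$ independent of $X$, such that for every $r_0>0$ no labelling procedure satisfies
$$
\Delta_n\to0\qquad\text{and}\qquad\liminf_n\frac1n\,\E\sum_{i=1}^nR_i\ge r_0
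$$
along every sequence $P_n\to P$. This remains true for procedures that know $P$, and hence the censoring law.
\end{theor}

\section{Appendix: Proofs}

The letters $K$ and $c$ denote positive constants that do not depend on $n$ or on the cube. We use that $d_{TV}\le d_H$, that $d_H^2$ is at most the $L^1$ distance and is subadditive over products, and that Markov kernels do not increase these distances.

\begin{lem}\label{pos}
Put $f_u=W_u\gamma$. If $(u_i)$ is $(\eps,\alpha)$-admissible with $\eps,\alpha\in(0,1)$, then
$$
\E\int\{f_u(y)\}_-\,e^{|y|}\,dy\le K\exp(-c\,\alpha^{-2/3}),
$$
where $K$ and $c$ depend only on $k$ and $\eps$.
\end{lem}

\begin{proof}
By (\ref{wick}) and analytic continuation,
$$
\int e^{z^\top y}f_u(y)\,dy=e^{z^\top z/2}\prod_i(1+u_i^\top z),\qquad z\in\mathbb C^k .
$$
Fourier inversion gives, for every $\zeta\in\R^k$,
\begin{equation}\label{inv}
f_u(y)=(2\pi)^{-k}\int_{\R^k}e^{-z^\top y+z^\top z/2}\prod_i(1+u_i^\top z)\,d\xi,\qquad z=\zeta+\ii\xi .
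\end{equation}

\emph{A second moment bound.} Let $\theta=\sum_i\E u_i$. Since
$$
\E|1+u_i^\top z|^2=1+2\zeta^\top\E u_i+\E(u_i^\top\zeta)^2+\E(u_i^\top\xi)^2,
$$
independence yields
$$
\E\prod_i|1+u_i^\top z|^2\le\exp\{2\theta^\top\zeta+|\zeta|^2+(1-\eps)|\xi|^2\}.
$$
Apply Minkowski's inequality in (\ref{inv}) with $\zeta=(y-\theta)/2$ to obtain
\begin{equation}\label{l2}
\{\E f_u(y)^2\}^{1/2}\le Ke^{-|y-\theta|^2/4}.
\end{equation}
This proves the lemma for $\alpha$ bounded away from zero, so we may assume that $\alpha$ is small.

\emph{Positivity.} Fix $u$ such that $A:=I-\sum_iu_iu_i^\top\succeq(\eps/2)I$. Put $y_0=y-\sum_iu_i$ and
$$
D(z)=\prod_i(1+u_i^\top z)\exp\{-u_i^\top z+(u_i^\top z)^2/2\}.
$$
The integrand in (\ref{inv}) equals $\exp(-z^\top y_0+z^\top Az/2)D(z)$. For $\zeta=A^{-1}y_0$ the exponent is $-y_0^\top A^{-1}y_0/2-\xi^\top A\xi/2$. Hence $f_u(y)$ has the sign of
$$
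\E\,\mathrm{Re}\,D(\zeta+\ii\Xi),\qquad\Xi\sim\mathcal N(0,A^{-1}).
$$
The inequality $|1+v|\le\exp(\mathrm{Re}\,v+|v|^2/2)$ gives
$$
|D(\zeta+\ii\xi)|\le\exp\Big\{\sum_i(u_i^\top\zeta)^2\Big\}\le e^{|\zeta|^2}.
$$
If $|z|\le r:=(4\alpha)^{-1/3}$, then $|\log D(z)|\le\sum_i|u_i^\top z|^3\le\alpha|z|^3\le1/4$, and so $\mathrm{Re}\,D(z)\ge1/2$. Consequently, for $|\zeta|\le c_1r$ with $c_1\le1/2$,
$$
\E\,\mathrm{Re}\,D(\zeta+\ii\Xi)\ge\tfrac12-\big(\tfrac12+e^{c_1^2r^2}\big)\,\PP(|\Xi|>r/2).
$$
The last probability is at most $Ke^{-cr^2}$. The right-hand side is thus positive for a small enough $c_1$ and all small $\alpha$. It follows that, for some $c_2>0$, $f_u(y)>0$ whenever $|y_0|\le2c_2\alpha^{-1/3}$.

\emph{Conclusion.} For $|y|\le c_2\alpha^{-1/3}$ we get
$$
\PP\{f_u(y)<0\}\le\PP\Big\{\Big\|\sum_i(u_iu_i^\top-\E u_iu_i^\top)\Big\|>\frac\eps2\Big\}+\PP\Big\{\Big|\sum_iu_i\Big|>c_2\alpha^{-1/3}\Big\}.
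$$
Each entry of the first sum has variance at most $\alpha^2$ and summands bounded by $2\alpha^2$. Each coordinate of the second has variance and absolute mean at most $1$, and summands bounded by $\alpha$. By Bernstein's inequality the total is at most $K\exp(-c\alpha^{-2/3})$. For these $y$, combine this with (\ref{l2}) by the Cauchy--Schwarz inequality. For the remaining $y$, use (\ref{l2}) alone.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
Write $\epsilon_\alpha=K\exp(-c\alpha^{-2/3})$ and $m_i=\E u_i$. A signed measure of mass one differs in $L^1$ from its normalized positive part by twice its negative mass. Since $W_u$ is affine in each $u_i$, we have $\E f_u=f_m$. By Lemma \ref{pos}, the unconditional density $f^*$ of the first draw satisfies $\|f^*-f_m\|_1\le\epsilon_\alpha$.

For complex $v_i$, a telescoping sum gives
$$
\Big|\prod_i(1+v_i)-\prod_ie^{v_i}\Big|\le\Big(\sum_i|v_i|^2\Big)\exp\Big(\sum_i|v_i|\Big).
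$$
Take $v_i=m_i^\top(y+\ii\xi)$, use $\sum_i|m_i|\le1$ and integrate over $\xi$. With $\gamma_\theta=\gamma(\cdot-\theta)$ this gives
$$
|f_m(y)-\gamma_\theta(y)|\le Ke^{2|y|}\gamma(y)\sum_i|m_i|^2 .
$$
Passing through $(f_m)_+$ shows that
$$
(\sqrt{f^*}-\sqrt{\gamma_\theta})^2\le2|f^*-f_m|+2(f_m-\gamma_\theta)^2/\gamma_\theta .
$$
As $|\theta|\le1$, we obtain $d_H^2(f^*,\gamma_\theta)\le2\epsilon_\alpha+K(\sum_i|m_i|^2)^2$.

Now feed the second draw with $y\sim\gamma_\theta$. Without the positive part, its output would be exactly $\bigotimes_j(1+\theta^\top\psi_j)\mu_j$, by (\ref{wick}). The $L^1$ error is therefore at most
$$
2\iint\{W_{\psi(o)}(y)\}_-\,\gamma_\theta(y)\,dy\,\mu(do).
$$
Since $\gamma_\theta(y)\le e^{|y|}\gamma(y)$, Lemma \ref{pos} applied to $(\psi_j(o_j))$ bounds this by $\epsilon_\alpha$. The triangle inequality for $d_H$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
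Condition on $I_1$, on the event where the bounds in (A1) hold and $n\E_1b^2\le1$. All statements below hold simultaneously for all cubes, with probability tending to one. They follow from Bernstein's inequality and a union bound over at most $n$ cubes. In particular, each of $I_2$ and $I_3$ has of order $\nu$ subjects in each small cube, and of order $\bar\nu:=n\bar h^d\asymp n^{2s/(2s+d)}$ subjects in each large cube. The averages of $p_ip_i^\top$ over these subjects have eigenvalues in $[c,K]$.

\emph{The pilot estimator.} On a large cube, let $p^\top\vartheta$ be a Taylor polynomial of $\varphi$, with error at most $K\bar h^s\le K\bar\nu^{-1/2}$. Given that $Z$ lies in the cube, the mean of $|b(X)|$ is at most $K(n\E_1b^2/\bar\nu)^{1/2}\le K\bar\nu^{-1/2}$. The vectors $p_i(U_i-p_i^\top\vartheta)$ thus have mean $O(\bar\nu^{-1/2})$, bounded variance and norm at most $KM$. Since $M^2\log n=o(\bar\nu)$,
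$$
\|\wt\phi-\varphi\|_\infty\le Ke_n,\qquad e_n=(\log n/\bar\nu)^{1/2}.
$$
We have $a_2<1-d/(2s)<2s/(2s+d)$ and $s>d/2$. Hence the small cubes refine the large ones, and
\begin{equation}\label{rates}
\nu e_n^2\to0,\qquad ne_n^4\to0,\qquad nh^{2s}\to0 .
\end{equation}

\emph{The matrices.} On a small cube $Q$ put
$$
J=\E_1(\wh\rho\,pp^\top\mid Z\in Q),\qquad V=\E_1\{\wh\rho^{\,2}(U-\phi)^2pp^\top\mid Z\in Q\}.
$$
Then $cI\preceq J\preceq KI$ and $V\preceq KI$. The entries of $\wh\rho^{\,2}(U-\phi)^2pp^\top$ have size and variance at most $KM^2$, and $M^2\log n=o(\nu)$. Replacing $\phi$ by $\wt\phi$ changes their average by $O(e_n)$. Hence $\wh V=V+o(1)$ and $\wh J=J+o(1)$. It follows that $\lambda_Q$, $\tau_Q$ and $\wh r$ lie in $[c,K]$, and that
\begin{equation}\label{VJ}
\lambda_QV\preceq\{1+o(1)\}\,\wt vJ .
\end{equation}

Let $\mathcal A$ be the $\sigma$-field generated by the data of $I_1\cup I_2$ and by all the $(X_i,R_i)$. Let $N$ be the number of subjects of $I_3$ in $Q$. Each of the following averages has bounded summands, and
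\begin{gather*}
\frac1N\sum_i\wh\rho_ip_ip_i^\top=J+o(1),\qquad
\frac1N\sum_i\wh\rho_i^{\,2}\,\E\{(U_i-\wt\phi_i)^2\mid\mathcal A\}\,p_ip_i^\top=V+o(1),\\
\frac1N\sum_i\frac{R_i\,p_ip_i^\top}{\wt\phi_i(1-\wt\phi_i)}=\frac{(1-\eps)\lambda_Q}{\wt v}\,J+o(1).
\end{gather*}

\emph{Admissibility.} Given $\mathcal A$, the $u_i$ are independent, both within and across cubes. The last display and (\ref{VJ}) give
$$
\sum_i\E(u_iu_i^\top\mid\mathcal A)\preceq\{1-\eps/2+o(1)\}I,\qquad
\sum_j\int\psi_j\psi_j^\top d\mu_j\preceq\Big\{\frac{1-\eps}{1-\eps/2}+o(1)\Big\}I .
$$
The norms of $u_i$ and $\psi_j$ are at most $\alpha:=KM/\sqrt\nu=O(n^{-(a_2-a_1)/2})$.

Let $\beta_Q=\sum_ib(X_i)^2$, the sum being over the subjects of $I_3$ in $Q$. By (A2), $\sum_Q\beta_Q=o_\PP(1)$. Since $|\E(u_i\mid\mathcal A)|\le K\nu^{-1/2}\{e_n+|b(X_i)|\}$,
$$
\sum_i|\E(u_i\mid\mathcal A)|\le K(\sqrt\nu\,e_n+\sqrt{\beta_Q})\le1,\qquad
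\sum_i|\E(u_i\mid\mathcal A)|^2\le K(e_n^2+\beta_Q).
$$
Both families are thus $(\eps/3,\alpha)$-admissible.

\emph{The law of the labels.} With $\theta=\sum_i\E(u_i\mid\mathcal A)$, the measure $(1+\theta^\top\psi_j)\mu_j$ is Bernoulli with parameter $\phi_j^\dagger=\wt\phi_j+p_j^\top\Gamma^{-1}\theta$. Apply Proposition \ref{conv} and sum over the cubes. Given $\mathcal A$, the squared Hellinger distance between the law of all the labels and the product of these Bernoulli laws is at most
$$
K\Big\{ne_n^4+\Big(\sum_Q\beta_Q\Big)^2+n\exp(-c\alpha^{-2/3})\Big\}=o_\PP(1).
$$
Let $\Pi$ be the least squares projection on the polynomials of degree less than $s$, computed over the subjects of $I_3$ in $Q$ with weights $\wh\rho_i$. By the definition of $u_i$ and $\Gamma$,
$$
\phi^\dagger=\wt\phi+\Pi(\phi+b-\wt\phi)=\Pi(\phi+b),
$$
because $\wt\phi$ is such a polynomial on $Q$. The weights lie in $[\rho_0,1]$, so
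$$
\sum_{j\in I_3}(\phi_j^\dagger-\phi_j)^2\le K\Big(nh^{2s}+\sum_Q\beta_Q\Big)=o_\PP(1).
$$
As $c_0\le\phi\le1-c_0$, this also bounds, up to a constant, the squared Hellinger distance from that product to the law of the ideal labels. The conditional total variation error therefore tends to zero in probability. It is bounded, so $\Delta_n\to0$.

\emph{The labelling rate.} We have $1-\lambda_Q\le K\|\wh V-\wt v\wh J\|$. Moreover $\wt v=\phi(1-\phi)+o(1)$ on $Q$. Hence
$$
\sum_Q\PP(Z\in Q)(1-\lambda_Q)\le K\,\E_1\Big|\wh\rho\,\E_1\{(U-\phi)^2\mid X\}-\phi(1-\phi)\Big|+o(1).
$$
This is $o_\PP(1)$ by (A3), since $\rho\sigma^2=\phi(1-\phi)$. The statement on $\wh r$ follows. Chebyshev's inequality, given $I_1\cup I_2$, yields the statement on $\sum_iR_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{logit}]
By Theorem \ref{main} we may use the ideal labels. Given $(X_i,R_i)_{i\le n}$, they follow a logistic regression with bounded fixed regressors. Its information matrix divided by $n$ converges in probability to the positive definite matrix $(1-\eps)(1-2\eps)\mathcal I$. The claims are then the classical asymptotics of logistic regression (Fahrmeir \& Kaufmann 1985).
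\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
\emph{The submodel.} By (M3) and the continuity of $G$,
\begin{equation}\label{tail}
\PP\{T<\infty,\ G(T\mid X)<v\mid X\}\le Lv^\kappa,\qquad0<v<1 .
\end{equation}
For $\eta>0$ put
$$
k_\eta=\frac{(1-\phi)\one\{G\ge\eta\}}{SG},\qquad\sigma_\eta^2=(1-\phi)\int k_\eta\,d\Lambda .
$$
By (\ref{KM}) and (\ref{tail}), $0\le\sigma^2-\sigma_\eta^2\le K\eta^{\kappa-1}$. Fix $\eta$ so that $\sigma^2\le(1+\eps)^{1/3}\sigma_\eta^2$. Define the bounded function
$$
\ell(Y,\delta,X)=\sigma_\eta^{-2}(X)\Big\{\delta\,k_\eta(Y\mid X)-\int_{[0,Y]}k_\eta(t\mid X)\,\Lambda(dt\mid X)\Big\}.
$$
Let $\ell^*(T,X)$ be the same expression with $(Y,\delta)$ replaced by $(T,B)$. These are integrals against the counting process martingales of the censored and the uncensored lifetime (Fleming \& Harrington 1991). Therefore both have mean zero given $X$, and
$$
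\E(\ell^*\mid Y,\delta,X)=\ell,\qquad
\E(\ell^2\mid X)=\sigma_\eta^{-4}\int k_\eta^2\,SG\,d\Lambda=\sigma_\eta^{-2}.
$$
Define $P_g$ by multiplying the conditional law of $T$ by $1+g(Z)\ell^*$, keeping (M1) and the law of $(X,C)$. The observations then have density $1+g(Z)\ell$ relative to $P$. Since $\ell^*(\infty,X)=-1/\{1-\phi(X)\}$, the cure probability becomes $1-\phi-g$. As $\ell^*$ is bounded and $\|g\|_\infty\to0$, conditions (M2)--(M3) hold with the stated constants for large $n$.

\emph{Part (i).} In the binary experiment, the density relative to $g=0$ is
$$
1+g(Z)\,R(B^\circ-\phi)/\{\phi(1-\phi)\}.
$$
The coefficient of $g$ is bounded, with conditional mean zero and conditional variance $\sigma^{-2}$. In either direction we must therefore pass from $n'$ observations with density $1+g\ell_1$ to $n$ observations with density $1+g\ell_2$. The covariate law is the same, the $\ell_j$ are bounded and conditionally centred, and their conditional variances $i_j(X)$ satisfy $c\le i_2\le(1+\eps)^{1/3}i_1$.

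Keep $X_1,\dots,X_n$ as the target covariates. Use cubes of side $h$ with $\nu=nh^d\asymp n^a$, where $0<a<\min\{1/2,1-d/(2s)\}$. In each cube put
$$
A_1=\sum_{j\le n'}i_1(X_j)p_jp_j^\top,\qquad A_2=\sum_{j\le n}i_2(X_j)p_jp_j^\top,
$$
summing over the subjects of that cube. With probability tending to one, in all cubes the eigenvalues of these matrices and the numbers of subjects are of order $\nu$, and $A_2\preceq(1+\eps)^{-1/2}A_1$.

Condition on such covariates. Apply the conversion kernel with $\mu_j$ equal to the target law given $X_j$ at $g=0$, and with
$$
\Gamma^2=(1+\eps)^{-1/4}A_1,\qquad u_j=\Gamma A_1^{-1}p_j\,\ell_{1,j},\qquad\psi_j=\Gamma^{-1}p_j\,\ell_2 .
$$
Both sums of second moments are at most $\{(1+\eps)^{-1/4}+o(1)\}I$, and all the vectors are bounded by $K\nu^{-1/2}$. Moreover
$$
\sum_j|\E u_j|\le K\sqrt\nu\,n^{-1/4}\to0,\qquad\sum_j|\E u_j|^2\le Kn^{-1/2}.
$$
The errors in Proposition \ref{conv}, summed over the $n/\nu$ cubes, are $O(1/\nu)$. The product law in that proposition has factors $1+(\Pi g)(Z_j)\ell_2$, where $\Pi$ is the polynomial least squares projection with weights $i_1$. Since $|\Pi g-g|\le Kh^s$, its squared Hellinger distance from the target is at most $Knh^{2s}\to0$. All bounds are uniform in $g$.

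\emph{Part (ii).} Take $g=\{\varphi(1-\varphi)/n\}^{1/2}$, which belongs to $\mathcal G_n$ for large $n$. The Hellinger affinity of the censored samples under $P$ and $P_g$ tends to
$$
\exp\big[-\E\{\phi(1-\phi)/\sigma_\eta^2\}/8\big]\ge\exp\{-(1+\eps)\E\rho/8\}.
$$
The affinity of one ideal label under the two laws is $1-1/(8n)+O(n^{-3/2})$. By the Cauchy--Schwarz inequality, the affinity of the two laws of $(X_i,R_i,R_iB_i^\circ)_{i\le n}$ is at most
$$
\Big[\E_P\exp\Big\{-\frac{1+o(1)}{4n}\sum_iR_i\Big\}\Big]^{1/2}\to e^{-\bar r/8}.
$$
Markov kernels do not decrease affinities, and $\Delta_n\to0$ under both laws. Comparing the two limits gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
\emph{Envelopes.} The nontrivial factors in (\ref{w}) have the form $1+1/j$ with distinct integers $j\in[n_1/M,n_1]$. By telescoping,
$$
w\le2M,\qquad w(t-)\le\frac{n_1+1}{\bar Y(t)+1}.
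$$
Let $H(t)=\PP(Y\ge t)$, so that $c_0G\le H\le G$. Since $a_1<1$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup_t|\bar Y/n_1-H|=o_\PP(1/M)$, and likewise for $\bar Y'$. Thus, with probability tending to one,
\begin{equation}\label{env}
w,w'\le K/G,\qquad\iota=\iota'=1\ \text{ on }\{G\ge K/M\},\qquad\wh q\le KG^\kappa .
\end{equation}
On this event Fubini's theorem gives, for $0<\eta\le1$,
\begin{equation}\label{tailint}
\int_{\{G\le\eta\}}\wh q\,dw+\int_{\{G\le\eta\}}q\,d(1/G)\le K\int_0^\eta v^{\kappa-2}dv\le K\eta^{\kappa-1}.
\end{equation}
Consequently $|U|\le2M$ and
\begin{equation}\label{dom}
|U|+|U^0|\le K\{1+\delta/G(Y)\}.
\end{equation}
By (\ref{tail}), for $2\le r<1+\kappa$,
$$
\E\{\delta\,G(Y)^{-r}\mid X\}=\E\{B\,G(T)^{1-r}\mid X\}\le K .
$$
This proves (A1). It also shows that the square of the envelope (\ref{dom}) is uniformly integrable.

\emph{A martingale bound.} Put $d\Lambda_C=-dG/G=G\,d(1/G)$. The process $\mathbb M=N_C-\int\bar Yd\Lambda_C$ is a martingale with predictable variation $\int\bar Yd\Lambda_C$, and
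\begin{equation}\label{dec}
d(wG)=G\,w_-\,\frac{\iota}{\bar Y}\,d\mathbb M+(1-\iota)\,w_-\,dG .
\end{equation}
As $\bar Y(t)$ is binomial, $\E\{\iota(t)\bar Y(t)^{-3}\}\le K\{n_1G(t)\}^{-3}$. Together with the bound on $w_-$ this gives, for any deterministic function $D$,
\begin{equation}\label{mart}
\E\Big(\int D\,G\,w_-\frac{\iota}{\bar Y}\,d\mathbb M\Big)^2\le\frac K{n_1}\int D^2\,d(1/G).
\end{equation}
Take $D=\one\{G\ge\eta\}$ and use Doob's inequality. For every $\eta>0$ we obtain
\begin{equation}\label{wcons}
\sup_{\{G\ge\eta\}}\big(|wG-1|+|w'G-1|\big)=o_\PP(1).
\end{equation}

\emph{Consistency of $\wh q$.} Fix $t$ with $G(t)>0$, and put $A(t\mid x)=\PP(t<T<\infty\mid X=x)$. Condition on the first part of $I_1$ and on membership of an element of the partition. The summands of $\wh A$ then have bounded variance. Their mean differs from the mean of $A(t\mid X)$ over that element by at most
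$$
\sup_{\{G\ge\eta\}}|w'G-1|+K\eta^\kappa .
$$
There are $o(n)$ elements, so the number of subjects in the element containing a new $X$ tends to infinity in probability. By martingale convergence and $P_n\to P$, the mean of $A(t\mid\cdot)$ over that element differs from $A(t\mid X)$ by $o_\PP(1)$. Hence $\wh A(t\mid X)-A(t\mid X)=o_\PP(1)$. In the same way, $\bar\phi(X)-\phi(X)=o_\PP(1)$.

Now $q=A/(A+1-\phi)\le Lc_0^{-1-\kappa}H^\kappa$, so the truncation in (\ref{qhat}) is asymptotically harmless. Therefore
\begin{equation}\label{qcons}
\wh q(t\mid X)-q(t\mid X)=o_\PP(1).
\end{equation}
By (\ref{env}) and dominated convergence,
\begin{equation}\label{qint}
\E_1\int|\wh q-q|\,d(1/G)=o_\PP(1).
\end{equation}

\emph{Condition (A2).} Insert (\ref{dec}) into (\ref{bias}) and write $b=b_1+b_2$ accordingly. The function $D=S(q-\wh q)$ is independent of the third part of $I_1$, and $D^2\le|\wh q-q|$. Applying (\ref{mart}) conditionally on the first two parts, and then (\ref{qint}), gives $n\E_1b_1^2=o_\PP(1)$. By (\ref{env}),
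$$
|b_2|\le KM\int_{\{G\le K/M\}}G^\kappa\,|dG|\le KM^{-\kappa}=o(n^{-1/2}),
$$
since $a_1\kappa>1$.

\emph{Condition (A3).} The function $\wh q$ is monotone in $t$ and bounded by one. Integration by parts and (\ref{wcons}) show that $\int_{[0,y)}\wh q\,d(w-1/G)=o_\PP(1)$, uniformly over $\{y:G(y)\ge\eta\}$. Together with (\ref{qint}) and (\ref{tailint}), this gives
$$
\sup_{y\le\infty}\Big|\int_{[0,y)}\wh q(t\mid X)\,dw(t)-\int_{[0,y)}q(t\mid X)\,d\{1/G(t)\}\Big|=o_\PP(1).
$$
Hence $\wh\rho(X)-\rho(X)=o_\PP(1)$. Next, $G(Y)\ge G(C)$, and $G(C)$ is uniformly distributed. So (\ref{wcons}) gives $w(Y-)-1/G(Y)=o_\PP(1)$. Since $C$ is independent of $X$, (\ref{qcons}) gives $\wh q(C\mid X)-q(C\mid X)=o_\PP(1)$. Thus $U-U^0=o_\PP(1)$, and (A3) follows from the uniform integrability provided by (\ref{dom}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The laws constructed below remain in the model if $s$ or $\kappa$ is decreased. After multiplying both by $d/(2s)+1/\kappa\ge1$, we may therefore assume that $d/(2s)+1/\kappa=1$.

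\emph{The alternatives.} Under $P$, let $X$, $T$ and $C$ be independent, with $X$ uniform, $C-1$ standard exponential, and $T$ equal to $1$ or $\infty$ with probability $1/2$ each. Let $v:[0,1]^d\to[0,1]$ be a smooth function that vanishes near the boundary and equals $1$ on a set of measure at least $1-r_0/2$.

Put $\lambda=\eta n^{-1/2}$, where the small constant $\eta$ is chosen at the end. The constants $c$ and $K$ below do not depend on $\eta$. Divide $[0,1]^d$ into $m=h^{-d}$ cubes, with $1/h=\lfloor(c_v/\lambda)^{1/s}\rfloor$ and $c_v$ a small constant depending on $v$. Let $v_j$ be the copy of $v$ on cube $j$, and call $\{v_j=1\}$ the core of that cube. Since $s>d/2$, both $m$ and $n/m$ grow like positive powers of $n$.

Define $t_n$ by $G(t_n)=\lambda^{1/\kappa}$. For $\omega\in\{-1,1\}^m$, obtain $P_\omega$ from $P$ by moving conditional mass $\lambda v_j(x)$ from $T=\infty$ to $T=t_n$ on each cube with $\omega_j=1$. Condition (M2) holds because $\lambda\le c_vh^s$, and (M3) holds by the choice of $t_n$. Every sequence of such laws tends to $P$. A procedure with the stated properties would thus satisfy
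\begin{equation}\label{contra}
\max_\omega\Delta_n(P_\omega)\to0,\qquad\liminf_n\min_\omega\frac1n\,\E_\omega\sum_iR_i\ge r_0 .
\end{equation}

\emph{What the data reveal.} Draw $\omega$ uniformly, and generate the data as follows. Start from a complete sample from $P$. Mark each subject with $T=\infty$ and $C\ge t_n$ with probability $2\lambda v_j(X)$, where $j$ is its cube. Give a marked subject the lifetime $t_n$ if $\omega_j=1$. The resulting observations have law $P_\omega$.

The number $N_0$ of cubes that contain a marked subject satisfies
\begin{equation}\label{marks}
\frac{\E N_0}{\sqrt m}\le Kn\lambda^{1+1/\kappa+d/(2s)}=K\eta^2 .
\end{equation}
Let $\mathcal F$ be generated by the initial sample, the marks, the $\omega_j$ of the marked cubes and the randomization of the procedure. The selections and labels are $\mathcal F$-measurable. Given $\mathcal F$, the $\omega_j$ of the unmarked cubes are independent fair signs.

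\emph{A test.} Let $N_j$ be the number of selected subjects in the core of cube $j$. Put $\chi_j=1$ if the majority of their labels are ones and $\chi_j=-1$ if the majority are zeros, breaking ties by a fair coin. Define
$$
\Xi=m^{-1/2}\sum_j\omega_j\chi_j .
$$
The expectations of $\sin\Xi$ under the actual and the ideal labels differ by at most $2\max_\omega\Delta_n(P_\omega)$. Let $\Xi'$ be the part of $\Xi$ coming from the unmarked cubes. By (\ref{marks}), replacing $\Xi$ by $\Xi'$ changes each expectation by at most $K\eta^2$.

With the actual labels, $\Xi'$ is symmetric given $\mathcal F$, so $\E\sin\Xi'=0$.

With the ideal labels, the $\omega_j\chi_j$ of the unmarked cubes are independent signs given $\mathcal F$. Their means $\mu_j$ are half the expected majority vote of $N_j$ Bernoulli$(1/2+\lambda)$ variables. For odd $N$, the derivative in $\lambda$ of this expected vote is
$$
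2N\binom{N-1}{(N-1)/2}\big(1/4-\lambda^2\big)^{(N-1)/2}.
$$
For even $N\geq 2$, the expected vote is the same as for $N-1$. As $\lambda^2N_j\le\eta^2\le 1$, it follows that $c\lambda\sqrt{N_j}\le\mu_j\le K\lambda\sqrt{N_j}$. With sums and products now taken over the unmarked cubes,
$$
\E(e^{\ii\Xi'}\mid\mathcal F)=\prod_j\big(\cos m^{-1/2}+\ii\mu_j\sin m^{-1/2}\big).
$$
This number has modulus at least $1/2$. Its argument is $\sum_j\arctan(\mu_j\tan m^{-1/2})$, which lies between constant multiples of $\lambda m^{-1/2}\sum_j\sqrt{N_j}$. By the Cauchy--Schwarz inequality the argument is at most $K\eta$, hence at most $\pi/2$ for small $\eta$. Therefore
$$
\E(\sin\Xi'\mid\mathcal F)\ge c\,\lambda m^{-1/2}\sum_j\sqrt{N_j}.
$$
With probability tending to one, no cube contains more than $2n/m$ subjects. The right-hand side is then at least $c\eta\,n^{-1}\sum_jN_j$. On that event the marked cubes contain at most $2nN_0/m=o_\PP(n)$ subjects. The expected number of subjects outside the cores is at most $nr_0/2$. By the second part of (\ref{contra}), $\E\sin\Xi'\ge c\eta r_0/2-o(1)$.

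Altogether,
$$
2\liminf_n\max_\omega\Delta_n(P_\omega)\ge c\eta r_0/2-2K\eta^2 .
$$
This is positive for small $\eta$, which contradicts the first part of (\ref{contra}).
\end{proof}

\end{document}
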